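\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\def\qed{\hfill$\Box$}

\begin{document}

\begin{center}
{\sc \Large A short proof of consistency for moving-window prediction of
square-integrable stationary ergodic time series}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Biau, Bleakley, Gy\"orfi and Ottucs\'ak proposed to forecast a
time series by an exponentially weighted mixture of truncated
moving-window estimates. Their main theorem says that, with radii tending
to zero and learning parameter $1/\sqrt n$, the average squared error is
almost surely asymptotically optimal for every stationary ergodic process
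whose response has a finite fourth moment. We give a short, self-contained
proof, based on Birkhoff's ergodic theorem and the convergence of
$L^2$-bounded martingales. The strategy is unchanged, but a finite second
moment is enough, and the truncation exponent may be any number in
$(0,1/4)$ rather than $(0,1/8)$.
\end{abstract}

\section{Introduction}

Forecasting a time series without a model for its law is a classical
problem of nonparametric statistics. Stationarity and ergodicity make long
run averages meaningful, and it has been known since the 1990s that, for
bounded series, they also suffice for asymptotically optimal prediction.
This note concerns one of the most natural predictors for unbounded series,
which averages what happened after past situations resembling the present
one.

The setting is as follows. Let $\{(X_n,Y_n)\}_{-\infty}^{\infty}$ be a
stationary ergodic process in $\R^d\times\R$ with $\EXP\{Y_0^2\}<\infty$,
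and write $X_i^j=(X_i,\ldots,X_j)$, and likewise $Y_i^j$. A {\it prediction
strategy} $g$ produces at time $n$ a forecast $g_n=g_n(X_1^n,Y_1^{n-1})$ of
the response $Y_n$. Its performance is measured by
\[
L_n(g)=\frac1n\sum_{t=1}^n(g_t-Y_t)^2 .
\]
The benchmark, identified by Algoet \cite{Algoet94}, is the error of a
forecaster who knows the law and the whole past:
\[
L^*=\EXP\left\{\left(Y_0-\EXP\{Y_0\,|\,X_{-\infty}^0,Y_{-\infty}^{-1}\}
\right)^2\right\}.
\]

\begin{defi}
We say that $g$ is universally consistent for a class of stationary ergodic
processes when $L_n(g)\to L^*$ almost surely under each member of the
class.
\end{defi}

For bounded processes, such strategies go back to Algoet \cite{Algoet92}
and to Morvai, Yakowitz and Gy\"orfi \cite{MYG}. Gy\"orfi and Lugosi
\cite{GL} and Nobel \cite{Nobel} obtained them by mixing histogram
estimates, viewed as {\it experts} in the sense of \cite{CBL}, and Gy\"orfi
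and Ottucs\'ak \cite{GO} treated histogram mixtures under a fourth moment
condition. Moving-window experts were used for portfolio selection by
Gy\"orfi, Lugosi and Udina \cite{GLU}. The result considered here is
Theorem 2.2 of Biau, Bleakley, Gy\"orfi and Ottucs\'ak \cite{BBGO}: a
mixture of moving-window experts is universally consistent when
$\EXP\{Y_0^4\}<\infty$.

Later work has turned to other predictors. Morvai and Weiss \cite{MW}
obtained almost sure consistency under a second moment condition with a
scheme based on recurrence times. Felber, Jones, Kohler and Walk
\cite{FJKW} proved mean square consistency of local averaging methods for
the related static problem, also under a second moment condition. For
bounded series, Gaillard and Baudin \cite{GB} simplified the analysis by
using a regression tree with a deterministic regret bound, but their method
does not cover kernel experts.

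Our aim is a simpler proof for the moving-window strategy itself. The proof
in \cite{BBGO} calls on Breiman's generalized ergodic theorem
\cite{Breiman}, a regret inequality from \cite{GO}, the Lebesgue density
theorem for general measures, and Algoet's lower bound. We assume none of
these. We keep the general plan of comparing the mixture with each expert,
but the comparison now holds for every real sequence, so fourth moments
never arise. The experts are handled by an induction on dimension and a
covering argument. Section 2 describes the strategy, states the theorem and
compares the two proofs. Section 3 contains the complete argument.

\section{Universally consistent kernel-based prediction}

\subsection{The moving-window strategy}

We recall the construction of \cite{BBGO}. For positive integers $k$ and
$\ell$, choose radii $r_{k,\ell}>0$ and $r'_{k,\ell}>0$ with
\begin{equation}\label{radii}
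\lim_{\ell\to\infty}r_{k,\ell}=\lim_{\ell\to\infty}r'_{k,\ell}=0
\qquad\mbox{for each } k.
\end{equation}
With $\|\cdot\|$ the Euclidean norm, the past times that resemble time $n$
form the set
\[
J_n^{(k,\ell)}=\left\{k<t<n:\ \|X_{t-k}^t-X_{n-k}^n\|\le r_{k,\ell},\
\|Y_{t-k}^{t-1}-Y_{n-k}^{n-1}\|\le r'_{k,\ell}\right\}.
\]
Write $T_a(y)=\max\{-a,\min\{y,a\}\}$ and fix an exponent $\delta>0$.
Expert $(k,\ell)$ forecasts
\[
h_n^{(k,\ell)}=T_{\min\{n^\delta,\ell\}}
\Bigg(\frac{1}{|J_n^{(k,\ell)}|}\sum_{t\in J_n^{(k,\ell)}}Y_t\Bigg),
\]
or $0$ if $J_n^{(k,\ell)}$ is empty, as it is for $n\le k+1$. Given a
probability distribution $\{q_{k,\ell}\}$ with all $q_{k,\ell}>0$, and
learning parameters $\eta_n>0$, the strategy is
\begin{equation}\label{mix}
g_n=\sum_{k,\ell}p_{k,\ell,n}\,h_n^{(k,\ell)},\qquad
p_{k,\ell,n}=\frac{q_{k,\ell}\,e^{-\eta_n(n-1)L_{n-1}(h^{(k,\ell)})}}
{\sum_{i,j}q_{i,j}\,e^{-\eta_n(n-1)L_{n-1}(h^{(i,j)})}},
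\end{equation}
with $L_0=0$.

\begin{theo}\label{main}
Assume (\ref{radii}), and take $0<\delta<1/4$ and $\eta_n=1/\sqrt n$. Then
the strategy (\ref{mix}) is universally consistent for the class of all
stationary ergodic processes $\{(X_n,Y_n)\}_{-\infty}^{\infty}$ with
$\EXP\{Y_0^2\}<\infty$.
\end{theo}

Theorem 2.2 of \cite{BBGO} is the case $\delta<1/8$,
$\EXP\{Y_0^4\}<\infty$.

\subsection{Comparison with the original proof}

\begin{rem}[{\sc Aggregation}]
The regret inequality used in \cite{BBGO} has a remainder involving the
fourth powers of the experts' errors, which needs a separate estimate and
accounts for the moment condition. In Lemma \ref{agg} the remainder is a
vanishing multiple of the mixture's own loss, so it is simply absorbed.
\end{rem}

\begin{rem}[{\sc The random center}]
In \cite{BBGO} the ergodic theorem is applied to a window with a fixed
center, and Breiman's theorem is then invoked for a center that depends on
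the data. This passage needs a property of the windows. For example, let
$Z_t=Z_0+t\alpha$ on $\R/\mathbb Z$, with $Z_0$ uniform and $\alpha$
irrational, and let $W=\alpha\mathbb Z$. For fixed $z$, almost surely no
$Z_t$ lies in $z+W$, yet every $Z_t$ lies in $Z_n+W$ (compare
\cite{Aaronson}). Lemma \ref{brackets} supplies the missing property. It
gives convergence uniformly in the center, after which Breiman's theorem is
unnecessary.
\end{rem}

\begin{rem}[{\sc Shrinking windows}]
The Lebesgue density theorem concerns balls, whereas the windows are
products of two balls whose radii may have an unbounded ratio. Only
convergence in $L^2$ is needed, and Lemma \ref{average} proves it for all
such windows. This also removes the uniform integrability step of
\cite{BBGO}.
\end{rem}

\section{Proofs}

\subsection{Three lemmas}

The first lemma is deterministic. It uses Hoeffding's inequality
\cite{Hoeffding}: if $|U|\le B$, then
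$\ln\EXP\{e^{\lambda(U-\EXP U)}\}\le\lambda^2B^2/2$ for all real $\lambda$.
The idea of applying it to the forecasts rather than to the losses comes
from Kivinen and Warmuth's analysis of the exponentiated gradient algorithm
\cite{KW}. The treatment of the decreasing learning parameter is standard,
see \cite{GO}.

\begin{lem}\label{agg}
Let $y_1,y_2,\ldots$ be any real sequence. Consider countably many experts
with forecasts $|h_t^{(i)}|\le t^\delta$, where $0<\delta<1/4$. Let $g$ be
their mixture as in (\ref{mix}), with prior probabilities $q_i>0$, weights
$p_{i,t}$ and $\eta_t=1/\sqrt t$. Then, on this sequence,
\[
\limsup_{n\to\infty}L_n(g)\le\inf_i\,\limsup_{n\to\infty}L_n(h^{(i)}).
\]
\end{lem}

\noindent{\bf Proof.} Put $u_t=g_t-y_t$ and
\[
\Phi_t=-\frac1{\eta_t}\ln\sum_iq_i\,e^{-\eta_t(t-1)L_{t-1}(h^{(i)})}.
\]
By Jensen's inequality, $\Phi_{t+1}$ can only decrease if $\eta_{t+1}$ is
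replaced in its definition by the larger number $\eta_t$. Using this fact,
then $(h-y_t)^2\ge u_t^2+2u_t(h-g_t)$, and then Hoeffding's inequality, we
get
\begin{align*}
\Phi_{t+1}-\Phi_t
&\ge-\frac1{\eta_t}\ln\sum_ip_{i,t}\,e^{-\eta_t(h_t^{(i)}-y_t)^2}\\
&\ge u_t^2-\frac1{\eta_t}\ln\sum_ip_{i,t}\,e^{-2\eta_tu_t(h_t^{(i)}-g_t)}
\ \ge\ (1-2\eta_tt^{2\delta})\,u_t^2 .
\end{align*}
Since $\Phi_1=0$, summation gives, for every $i$,
\[
\sum_{t=1}^n(1-2t^{2\delta-1/2})\,u_t^2\le\Phi_{n+1}
\le nL_n(h^{(i)})+\sqrt{n+1}\,\ln\frac1{q_i}.
\]
For any $c\in(0,1)$, all but finitely many of the coefficients on the left
exceed $c$. Dividing by $n$ yields
$c\limsup_nL_n(g)\le\limsup_nL_n(h^{(i)})$. Let $c\uparrow1$. \qed

\bigskip
Given a finite measure $\nu$, an {\it $\eps$-bracket} is a pair $(A,B)$ of
measurable sets with $A\subset B$ and $\nu(B\setminus A)\le\eps$. It {\it
covers} a set $C$ if $A\subset C\subset B$. Results like the next one are
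known: see Elker, Pollard and Stute \cite{EPS} for convex sets, and Adams
and Nobel \cite{AN} for a much more general theorem on separable
Vapnik--Chervonenkis classes. The case we need has a direct proof.

\begin{lem}\label{brackets}
Let $\nu$ be a finite measure on a measurable space $E$, and let $V$ be a
finite-dimensional vector space of measurable real functions on $E$. For
every $\eps>0$, finitely many $\eps$-brackets cover all the sets
$\{f\le0\}$, $f\in V$.
\end{lem}

\noindent{\bf Proof.} We use induction on $\dim V$. The bracket $(E,E)$
takes care of $f=0$, and hence of dimension $0$. Otherwise, take a basis
$\{e_j\}$ of $V$ and set $\|\sum c_je_j\|_V=\sum|c_j|$ and $F=\max_j|e_j|$,
so that $|f|\le\|f\|_VF$. Since $\{f\le0\}$ is invariant under positive
scaling of $f$ and the unit sphere of $V$ is compact, it is enough to treat
a neighborhood of a given $f\ne0$.

Let $E_0=\{f=0\}$. The set $N=\{0<|f|\le\rho F\}$ decreases to $\emptyset$
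as $\rho\downarrow0$, so we can fix $\rho>0$ with $\nu(N)\le\eps/2$. If
$\|\tilde f-f\|_V\le\rho$, then outside $E_0\cup N$ we have
$|\tilde f-f|<|f|$, so $\tilde f$ has the same sign as $f$ there.
Restriction to $E_0$ sends $f$ to zero and therefore lowers the dimension
of $V$. By induction, finitely many $\eps/2$-brackets $(A,B)$ in $E_0$
cover the sets $\{\tilde f\le0\}\cap E_0$. The pairs
\[
\Big(A\cup(\{f<0\}\setminus N),\ \ B\cup\{f<0\}\cup N\Big)
\]
are then $\eps$-brackets covering $\{\tilde f\le0\}$ whenever
$\|\tilde f-f\|_V\le\rho$. \qed

\bigskip
The last lemma is the covering argument of Stone \cite{Stone}, Devroye and
Wagner \cite{DW} and Spiegelman and Sacks \cite{SS}, applied to products of
balls.

\begin{lem}\label{average}
Let $\mu$ be a probability measure on $\R^m\times\R^k$. Let $W_\ell$ be the
product of a closed ball of $\R^m$ and a closed ball of $\R^k$, centered at
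$0$, with positive radii tending to $0$ as $\ell\to\infty$. For $z$ in the
support of $\mu$, set
\[
M_\ell f(z)=\frac1{\mu(z+W_\ell)}\int_{z+W_\ell}f\,{\rm d}\mu .
\]
Then $M_\ell f\to f$ in $L^2(\mu)$ for every $f\in L^2(\mu)$.
\end{lem}

\noindent{\bf Proof.} Covering each ball by balls of half its radius, we
cover any set $v+W_\ell$ by $K$ translates $Q_j$ of $\frac12W_\ell$, where
$K$ depends only on $m$ and $k$. If $z\in Q_j$, then
$Q_j\subset z+W_\ell$. Hence
\[
\int_{v+W_\ell}\frac{\mu({\rm d}z)}{\mu(z+W_\ell)}
\le\sum_{j:\,\mu(Q_j)>0}\int_{Q_j}\frac{\mu({\rm d}z)}{\mu(Q_j)}\le K .
\]
By Jensen's inequality, Fubini's theorem and the symmetry of $W_\ell$,
\[
\int(M_\ell f)^2\,{\rm d}\mu
\le\int f(v)^2\int_{v+W_\ell}\frac{\mu({\rm d}z)}{\mu(z+W_\ell)}\,
\mu({\rm d}v)\le K\int f^2\,{\rm d}\mu .
\]
So the operators $M_\ell$ are uniformly bounded on $L^2(\mu)$. If $f$ is
continuous with compact support, then $M_\ell f\to f$ uniformly on the
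support of $\mu$. Such functions are dense in $L^2(\mu)$, which completes
the proof. \qed

\subsection{Proof of Theorem \ref{main}}

Fix $k$ and $\ell$. Let $Z_t=(X_{t-k}^t,Y_{t-k}^{t-1})$, let $\mu$ be the
law of $Z_0$, and put $\psi_k(z)=\EXP\{Y_0\,|\,Z_0=z\}$. Let $W_\ell$ be
the product of the closed balls of radii $r_{k,\ell}$ and $r'_{k,\ell}$
about the origin, so that
$J_n^{(k,\ell)}=\{k<t<n: Z_t\in Z_n+W_\ell\}$.

\medskip\noindent{\bf Step 1: all windows at once.}
Let $\xi_t$ stand for $1$, $Y_t^+$ or $Y_t^-$, and define the measures
\[
\nu_n(C)=\frac1n\sum_{k<t<n}\xi_t\IND_{\{Z_t\in C\}},\qquad
\nu(C)=\EXP\{\xi_0\IND_{\{Z_0\in C\}}\}.
\]
Every window $z+W_\ell$ has the form $\{f_1\le0\}\cap\{f_2\le0\}$, where
$f_1$ and $f_2$ are polynomials of degree at most two. Intersecting pairs
of $\eps/2$-brackets from Lemma \ref{brackets}, we obtain finitely many
$\eps$-brackets for $\nu$ that cover all the windows. If $(A,B)$ covers
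$C$, then
\[
\nu_n(A)-\nu(A)-\eps\le\nu_n(C)-\nu(C)\le\nu_n(B)-\nu(B)+\eps .
\]
Apply Birkhoff's theorem to the finitely many sets $A$ and $B$, for
$\eps=1,1/2,1/3,\ldots$ It follows that, almost surely and uniformly in
$z$,
\begin{align*}
a_n(z):=\frac1n\sum_{k<t<n}Y_t\IND_{\{Z_t\in z+W_\ell\}}
&\ \to\ a(z):=\int_{z+W_\ell}\psi_k\,{\rm d}\mu,\\
b_n(z):=\frac1n\sum_{k<t<n}\IND_{\{Z_t\in z+W_\ell\}}
&\ \to\ b(z):=\mu(z+W_\ell).
\end{align*}

\medskip\noindent{\bf Step 2: the loss of one expert.}
For all large $t$ we have $h_t^{(k,\ell)}=T_\ell(a_t(Z_t)/b_t(Z_t))$, with
$0/0=0$. We compare this with the stationary sequence
\[
\bar h_t=T_\ell\big(a(Z_t)/b(Z_t)\big)=T_\ell\big(M_\ell\psi_k(Z_t)\big).
\]
Since $|a|\le\EXP|Y_0|$, Step 1 shows that $a_t/b_t\to a/b$ uniformly on
$\{b\ge\gamma\}$, for each $\gamma>0$. Both $h_t^{(k,\ell)}$ and $\bar h_t$
lie in $[-\ell,\ell]$, and $T_\ell$ is $1$-Lipschitz. So by Birkhoff's
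theorem, almost surely,
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\big(h_t^{(k,\ell)}-\bar h_t\big)^2
\le\lim_{n\to\infty}\frac{4\ell^2}n\sum_{t=1}^n\IND_{\{b(Z_t)<\gamma\}}
=4\ell^2\mu\{b<\gamma\}.
\]
The right side tends to $0$ along $\gamma=1,1/2,1/3,\ldots$, because $b>0$
on the support of $\mu$. The triangle inequality in $\R^n$ and Birkhoff's
theorem now give
\[
L_n(h^{(k,\ell)})\to
R_{k,\ell}:=\EXP\left\{\big(T_\ell(M_\ell\psi_k(Z_0))-Y_0\big)^2\right\}
\quad\mbox{almost surely.}
\]

\medskip\noindent{\bf Step 3: the upper bound.}
By Lemma \ref{average} and dominated convergence, in the norm of
$L^2(\mu)$,
\[
\|T_\ell(M_\ell\psi_k)-\psi_k\|_2
\le\|M_\ell\psi_k-\psi_k\|_2+\|T_\ell(\psi_k)-\psi_k\|_2\to0
\qquad(\ell\to\infty).
\]
Therefore
\[
\lim_{\ell\to\infty}R_{k,\ell}
=\EXP\left\{\big(\EXP\{Y_0\,|\,X_{-k}^0,Y_{-k}^{-1}\}-Y_0\big)^2\right\},
\]
and this tends to $L^*$ as $k\to\infty$, by martingale convergence in
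$L^2$. There are only countably many experts, so Step 2 and Lemma \ref{agg}
yield
\[
\limsup_{n\to\infty}L_n(g)\le\inf_{k,\ell}R_{k,\ell}\le L^*
\quad\mbox{almost surely.}
\]

\medskip\noindent{\bf Step 4: the lower bound.}
This is a case of Algoet's bound \cite{Algoet94}, and we include the usual
martingale argument. Let
$\mathcal F_t=\sigma(X_{-\infty}^t,Y_{-\infty}^{t-1})$,
$m_t=\EXP\{Y_t\,|\,\mathcal F_t\}$ and $D_t=Y_t-m_t$. Then
\[
(g_t-Y_t)^2\ge D_t^2+2m_tD_t-2g_tD_t .
\]
By Birkhoff's theorem the averages of $D_t^2+2m_tD_t$ tend almost surely to
$L^*$, since $\EXP\{m_0D_0\}=0$. As $g_t$ is $\mathcal F_t$-measurable and
$|g_t|\le t^\delta$, the variables $g_tD_t/t$ are martingale differences
with summable variances, at most $L^*t^{2\delta-2}$. Their series thus
converges almost surely, and Kronecker's lemma gives
$\frac1n\sum_{t=1}^ng_tD_t\to0$. Hence $\liminf_nL_n(g)\ge L^*$ almost
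surely. Together with Step 3, this gives $L_n(g)\to L^*$ almost surely.
\qed

\begin{thebibliography}{99}

\bibitem{Aaronson} Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill,
T. and Weiss, B. (1996). Strong laws for $L$- and $U$-statistics. {\it
Trans. Amer. Math. Soc.}, 348, 2845--2866.

\bibitem{AN} Adams, T.M. and Nobel, A.B. (2012). Uniform approximation of
Vapnik--Chervonenkis classes. {\it Bernoulli}, 18, 1310--1319.

\bibitem{Algoet92} Algoet, P. (1992). Universal schemes for prediction,
gambling and portfolio selection. {\it Ann. Probab.}, 20, 901--941.

\bibitem{Algoet94} Algoet, P. (1994). The strong law of large numbers for
sequential decisions under uncertainty. {\it IEEE Trans. Inform. Theory},
40, 609--633.

\bibitem{BBGO} Biau, G., Bleakley, K., Gy\"orfi, L. and Ottucs\'ak, G.
(2010). Nonparametric sequential prediction of time series. {\it J.
Nonparametr. Stat.}, 22, 297--317. Our numbering and comments refer to the
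January 2008 version, arXiv:0801.0327.

\bibitem{Breiman} Breiman, L. (1957). The individual ergodic theorem of
information theory. {\it Ann. Math. Statist.}, 28, 809--811.

\bibitem{CBL} Cesa-Bianchi, N. and Lugosi, G. (2006). {\it Prediction,
Learning, and Games}. Cambridge University Press.

\bibitem{DW} Devroye, L. and Wagner, T.J. (1980). Distribution-free
consistency results in nonparametric discrimination and regression function
estimation. {\it Ann. Statist.}, 8, 231--239.

\bibitem{EPS} Elker, J., Pollard, D. and Stute, W. (1979).
Glivenko--Cantelli theorems for classes of convex sets. {\it Adv. in Appl.
Probab.}, 11, 820--833.

\bibitem{FJKW} Felber, T., Jones, D., Kohler, M. and Walk, H. (2011).
Weakly universally consistent static forecasting of stationary and ergodic
time series via local averaging and least squares estimates. Preprint,
Technische Universit\"at Darmstadt.

\bibitem{GB} Gaillard, P. and Baudin, P. (2014). A consistent deterministic
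regression tree for non-parametric prediction of time series.
arXiv:1405.1533.

\bibitem{GL} Gy\"orfi, L. and Lugosi, G. (2001). Strategies for sequential
prediction of stationary time series. In {\it Modeling Uncertainty},
225--248. Kluwer.

\bibitem{GLU} Gy\"orfi, L., Lugosi, G. and Udina, F. (2006). Nonparametric
kernel-based sequential investment strategies. {\it Math. Finance}, 16,
337--357.

\bibitem{GO} Gy\"orfi, L. and Ottucs\'ak, G. (2007). Sequential prediction
of unbounded stationary time series. {\it IEEE Trans. Inform. Theory}, 53,
1866--1872.

\bibitem{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums
of bounded random variables. {\it J. Amer. Statist. Assoc.}, 58, 13--30.

\bibitem{KW} Kivinen, J. and Warmuth, M.K. (1997). Exponentiated gradient
versus gradient descent for linear predictors. {\it Inform. and Comput.},
132, 1--63.

\bibitem{MW} Morvai, G. and Weiss, B. (2011). Nonparametric sequential
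prediction for stationary processes. {\it Ann. Probab.}, 39, 1137--1160.

\bibitem{MYG} Morvai, G., Yakowitz, S. and Gy\"orfi, L. (1996).
Nonparametric inference for ergodic, stationary time series. {\it Ann.
Statist.}, 24, 370--379.

\bibitem{Nobel} Nobel, A.B. (2003). On optimal sequential prediction for
general processes. {\it IEEE Trans. Inform. Theory}, 49, 83--98.

\bibitem{SS} Spiegelman, C. and Sacks, J. (1980). Consistent window
estimation in nonparametric regression. {\it Ann. Statist.}, 8, 240--246.

\bibitem{Stone} Stone, C.J. (1977). Consistent nonparametric regression.
{\it Ann. Statist.}, 5, 595--620.

\end{thebibliography}

\end{document}
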